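\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{subr}[thm]{Subroutine}
\newtheorem*{rem}{Remark}
\title{Two Underallocation Thresholds for Reallocating Unit Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Keywords}

Online scheduling, reallocation, resource augmentation, dynamic matching

\section*{Abstract}

Unit-length tasks with real time windows enter and leave a system with a fixed number of identical processors. A valid schedule must be maintained while rescheduling few tasks. Suppose that the tasks present would always fit even if each had length $\gamma$. We show that the number of reallocations per operation, counting both insertions and deletions, has two exact thresholds. For $\gamma<4/3$ it was known to be linear in the number $n$ of tasks. For $\gamma\ge4/3$ we give a deterministic allocator that makes $O(\log n)$ reallocations in the worst case. For $\gamma<3/2$ every allocator needs $\Omega(\log\log n)$, even with randomization and amortization. For $\gamma\ge3/2$ we give a randomized allocator that makes $O(1)$ expected reallocations on each operation against an oblivious adversary. We also show that for windows of equal length on two or more processors, the cost drops from linear to constant at $4/3$. For tasks of different lengths on one processor, it is linear for every constant $\gamma$.

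\section{Introduction}

A schedule that is nearly full is brittle, since one new task can force almost every other task to move. Spare capacity is the usual remedy. It is expensive, so one would like to know exactly how much is needed before a schedule can be repaired cheaply.

Bender, Farach-Colton, Fekete, Fineman and Gilbert~\cite{BFFFG} showed that for unit tasks some large constant factor of spare capacity is enough, and asked about smaller factors. Lim, Gilbert and Lim~\cite{LGL} found that when windows have real endpoints, no factor below $4/3$ is enough. They asked what happens from $4/3$ on, and guessed that $4/3$ is the least factor that allows a bounded number of reallocations. We show that $4/3$ is exactly where the cost stops being linear, but that the expected cost becomes bounded only at $3/2$.

\section{The reallocation problem with real windows}

There are $p$ identical processors. Each task has length $1$ (except in Section~\ref{sec:lengths}) and a window, which is a closed interval with real endpoints. A solution gives each task a processor and a time slot inside its window, with no overlap on any processor. A set of tasks is \textbf{$\gamma$-underallocated} iff it would still have a solution if all task lengths were multiplied by $\gamma$.

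The system starts empty, and each operation inserts or deletes one task. We assume that the instance is $\gamma$-underallocated after every operation. An allocator, which knows $\gamma$, must produce a solution after each operation. A task is reallocated iff its slot or its processor changes.

We charge for reallocations on both kinds of operation, so our lower bounds also cover allocators that never reallocate on a deletion. We do not charge for computation time. Throughout, $n$ bounds the number of tasks present at one time, and hidden constants may depend on $p$ and $\gamma$. A randomized allocator faces an operation sequence fixed in advance. We say that \textbf{every allocator needs $\Omega(f(n))$} iff for every allocator, randomized or not, and every large $n$, there are arbitrarily long sequences on which it averages $\Omega(f(n))$ expected reallocations per operation.

\section{Main results}

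\begin{thm}[Two Thresholds]\label{thm:main}
Fix $p\ge1$ and $\gamma\ge1$. The following hold for unit tasks with arbitrary real windows.
\begin{enumerate}
\item If $\gamma<4/3$, every allocator needs $\Omega(n)$.
\item If $4/3\le\gamma<3/2$, some deterministic allocator makes $O(\log n)$ reallocations on each operation, and every allocator needs $\Omega(\log\log n)$.
\item If $\gamma\ge3/2$, some randomized allocator makes $O(1)$ expected reallocations on each operation.
\end{enumerate}
\end{thm}

Part~1 is due to Lim, Gilbert and Lim~\cite{LGL}. Parts~2 and~3 are new. The next two theorems address their questions about several processors and about variable task lengths.

\begin{thm}[Equal Windows]\label{thm:equal}
Fix $p\ge2$ and $\gamma\ge1$, and let all tasks have unit length and all windows have the same length. If $\gamma<4/3$, every allocator needs $\Omega(n)$ when that window length is $\gamma$. If $\gamma\ge4/3$, some deterministic allocator makes $O(1)$ reallocations on each operation, whatever the window length.
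\end{thm}

\begin{thm}[Variable Lengths]\label{thm:lengths}
On one processor with tasks of arbitrary lengths, every allocator needs $\Omega(n)$ for every fixed $\gamma$.
\end{thm}

We do not determine the exact growth rate between the two thresholds, and our constant bound for arbitrary windows holds only in expectation.

\section{Related work}

\subsection{Reallocation with time windows}

Bender et al.~\cite{BFFFG} studied unit tasks with integer windows of length at most $\Delta$. For a sufficiently large constant $\gamma$, their deterministic allocator makes $O(\min(\log^*n,\log^*\Delta))$ reallocations per operation, independently of $p$. It reserves more slots than it needs so that losing one does not start a cascade. The discarding step in our randomized allocator is based on that idea.

Lim, Gilbert and Lim~\cite{LGL} allowed real windows. For equal windows on one processor they obtained $O(\frac1\varepsilon\log\frac1\varepsilon)$ reallocations at $\gamma=1+\varepsilon$. For equal windows on $p>1$ processors they proved a linear lower bound for $\varepsilon<\frac1{4p-1}$. They also gave a reduction to one processor, which for odd $p$ applies when $\varepsilon>2\frac{p-1}{p+1}$. Theorem~\ref{thm:equal} puts the threshold at $\varepsilon=1/3$ for all $p\ge2$. For variable task lengths they used one long task to displace many unit tasks, obtaining a linear lower bound for $\gamma<2$. They guessed that $\gamma=2$ allows constant cost, which Theorem~\ref{thm:lengths} disproves.

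The static problem with real windows is classical~\cite{GJST}. We describe its solutions by difference constraints on a counting function, as D\"urr and Hurand~\cite{DH} do.

\subsection{Matching and colouring with recourse}

Once the slots are fixed, scheduling is a matching problem in a convex bipartite graph, which is solved by a greedy rule~\cite{Glo}. In general bipartite graphs, spare capacity gives constant amortized recourse when clients only arrive~\cite{GKS}. It also gives short augmenting paths when both sides change~\cite{KLS}, and Section~\ref{sec:log} applies this standard argument.

Bosek and Zych-Pawlewicz~\cite{BZ} proved a linear lower bound for recolouring unit intervals under insertions and deletions, which is the setting of Theorem~\ref{thm:equal} at $\gamma=1$. They also used gaps to sort one permutation of the colours into another. Lemma~\ref{lem:switch} does the same with gaps that we create.

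Our randomized allocator maintains a distribution and couples consecutive samples from it, in the spirit of~\cite{CHK}. The harmonic sum in our lower bound is the one familiar from randomized paging~\cite{FKLMSY}.

\section{Summary}

Both thresholds come from tasks whose windows are shorter than $2$, which we call pins. When $\gamma<3/2$, a row of pins can shut all other tasks out of a stretch of time. An adversary who closes stretches in a random order, at many scales at once, forces $\Omega(\log\log n)$ reallocations per operation (Section~\ref{sec:lower}). When $\gamma\ge3/2$, an extra slot can be opened between any two tasks, so no long stretch can be closed.

The main work is a reduction to matching that is valid down to $\gamma=4/3$ (Section~\ref{sec:slots}). At that value, a schedule with stretched tasks can be shrunk in three useful ways. Two different schedules of the same pins can be joined, any two processors can exchange their remaining work, and the space taken by any task other than a pin yields two slots. We use these facts to schedule the closed stretches separately, and to offer the remaining tasks a set of slots that satisfies Hall's condition with room to spare. Each operation changes only $O(1)$ of these slots.

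Shortest augmenting paths then give the logarithmic bound (Section~\ref{sec:log}). When $\gamma\ge3/2$ the spare slots have positive density everywhere, and a randomized earliest-deadline rule gives the constant bound (Section~\ref{sec:const}). Sections~\ref{sec:equal} and~\ref{sec:lengths} prove Theorems~\ref{thm:equal} and~\ref{thm:lengths}.

\section{Definitions}

\subsection{General notation}

Let $|X|$ be the length of an interval $X$. Two intervals \textbf{overlap} iff their interiors meet. The \textbf{depth} of a multiset of intervals is the largest number of them with a common interior point. The multiset fits on $p$ processors iff its depth is at most $p$.

Let $N$ be a locally finite multiset of intervals of one length $\lambda$. Let $N[X]$ be the number of them that start in $X$. We identify $N$ with its \textbf{counting function}, the nondecreasing right-continuous integer function that jumps once for each start. It is defined up to an additive constant, and a sum of counting functions represents a union of multisets.

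Say that $N$ \textbf{hosts} a set of tasks iff they can be given distinct intervals of $N$ inside their windows. We use two criteria, the second of which is Hall's theorem for intervals.
\begin{itemize}
\item $N$ has depth at most $p$ iff $N(t+\lambda)-N(t)\le p$ for all $t$.
\item $N$ hosts a set of tasks iff, for every $[a,b]$, the number of starts in $[a,b-\lambda]$ is at least the number of their windows inside $[a,b]$.
\end{itemize}

\subsection{Reallocation problem terminology}

A \textbf{slot} is an interval of length $1$. The \textbf{range} of a task with window $[a,b]$ is its set of possible start times, $[a,b-1]$.

The allocators use a parameter $\ell\in\{4/3,3/2\}$ with $\ell\le\gamma$. A \textbf{long slot} is an interval of length $\ell$. To \textbf{shrink} it is to replace it by a slot inside it.

A \textbf{layout} of a set of tasks is a finite multiset of long slots of depth at most $p$, with each task assigned to its own long slot inside its window. Some long slots may be unassigned. A layout splits into $p$ \textbf{tracks}, each without overlaps.

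The terms pin and site are used only when $\ell=4/3$. A \textbf{pin} is a task whose window is shorter than $2$. A time $u$ is a \textbf{site} iff the current pins with windows inside $[u-12,u+12]$ have a layout containing $[u,u+4/3]$ as an unassigned long slot.

The \textbf{anchor} of a long slot is the midpoint of its task's window if that task is a pin, and its own midpoint otherwise. Shrinking keeps the anchor. Every point of a long slot is at distance less than $1$ from its anchor.

An interval $[x,y]$ longer than $1$ is a \textbf{switch} for a multiset of slots iff the following holds. However we give distinct processors to the slots with $x$ in their interior, and distinct processors to those with $y$ in their interior, this extends to a valid choice of processors for all slots overlapping $[x,y]$.

\section{Variable window length}

This section proves Theorem~\ref{thm:main}. We first collect the tools for changing layouts, then give the lower bounds, and finally construct the allocators.

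\subsection{Preliminaries}

The first two lemmas let us combine counting functions and choose a layout that is nearly as dense as possible on every interval. The other three show what can be gained by shrinking.

\begin{lem}[Min and Max]\label{lem:minmax}
An upper or lower bound on $N[X]$ that holds for two counting functions also holds for their pointwise minimum and maximum.
\end{lem}
\begin{proof}
If $f(y)\ge f(x)+k$ and $h(y)\ge h(x)+k$, the same inequality holds for $\min(f,h)$ and $\max(f,h)$. The same is true with $\le$ and with one-sided limits.
\end{proof}

\begin{lem}[Densest Layout]\label{lem:densest}
Let $R=[r_0,r_1]$, and let $J$ be an $\ell$-underallocated set of tasks with windows inside $R$. Then $J$ has a layout $A$ inside $R$ such that $A[X]\ge E[X]-p$ for every layout $E$ of $J$ and every interval $X\subseteq(r_0,r_1-\ell]$.
\end{lem}
\begin{proof}
Normalize counting functions to vanish to the left of $r_0$. By compactness, some layout $A$ inside $R$ maximizes $\int_R A(t)\,dt$. We may assume that $E$ lies inside $R$ and that $X=(x,y]$. Define
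\[
G(t)=\begin{cases}A(t)&\text{if }t\le x,\\ \max\bigl(A(t),\,E(t)-E(x)+A(x)-p\bigr)&\text{if }t\ge x.\end{cases}
\]
Since $E(x+\ell)-E(x)\le p$, we have $G=A$ on $(-\infty,x+\ell]$. Each depth constraint lies within that half-line or within $[x,\infty)$, so it holds for $G$ by Lemma~\ref{lem:minmax}. The Hall constraint for $[a,b]$ holds by the same lemma if $a>x$. If $a\le x$, it holds because $G\ge A$, with equality to the left of $a$.

Thus $G$ is a layout of $J$ inside $R$. Maximality and right-continuity give $G(y)=A(y)$, which is the claim.
\end{proof}

\begin{lem}[Join]\label{lem:join}
Let $\ell=4/3$. Take layouts $E,E'$ and a time $t$ such that every long slot of either layout that meets $[t-1,t+1]$ belongs to a pin assigned in both. Keep the long slots of $E$ anchored before $t$ and those of $E'$ anchored at or after $t$. Among those meeting $[t-1,t+1]$, shrink the ones from $E$ to their leftmost unit and the ones from $E'$ to their rightmost unit. Then the depth is at most $p$, however the others are shrunk.
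\end{lem}
\begin{proof}
A time outside $(t-1,t+1)$ is covered by slots from only one of the layouts. So by symmetry it suffices to consider $x\in(t-1,t]$. The slots with $x$ in their interior belong to distinct pins. Take one of these pins, with anchor $z$ and with long slots starting at $e$ in $E$ and at $e'$ in $E'$. Both $e$ and $e'$ lie in $(z-1,z-\frac13)$. We claim that
\[
e<x+\tfrac13<e+\tfrac43.
\]
If the slot came from $E$, this follows from $e<x<e+1$. If it came from $E'$, then $e'+\frac13<x$, so $e<e'+\frac23<x+\frac13$. In that case we also have $e+\frac43>z+\frac13\ge x+\frac13$. Hence the depth at $x$ is at most the depth of $E$ at $x+\frac13$.
\end{proof}

\begin{lem}[Switch]\label{lem:switch}
Given a layout and an interval $[x,y]$ of length $20p^2$, the long slots meeting it can be shrunk so that it becomes a switch.
\end{lem}
\begin{proof}
List the pairs of tracks in lexicographic order, and consider the $i$-th pair. Some time $z$ within $\ell/2$ of $x+4i$ is interior to no long slot of the first track. Some time $z'$ within $\ell/2$ of $z$ is interior to no long slot of the second. Put $\tau_i=(z+z')/2$.

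A long slot of either track with $\tau_i$ in its interior has an endpoint within $\ell/4\le\ell-1$ of $\tau_i$. So it can be shrunk to lie on one side of $\tau_i$. The times $\tau_i$ lie in $(x,y)$ and are at least $7/4>\ell$ apart, so these requirements do not conflict.

The $i$-th pair of tracks may now exchange processors at time $\tau_i$. The choices prescribed at $x$ and $y$ extend to two bijections from tracks to processors. Selection sort turns the first into the second using a subsequence of the listed exchanges.
\end{proof}

\begin{lem}[Gain]\label{lem:gain}
Take a layout $A$ of some of the current tasks and a time $u$. If $\ell=4/3$, suppose that $u$ is a site and that $A$ assigns every pin with window inside $[u-12,u+12]$. Then we can replace some long slots inside $[u-15,u+15]$ by slots, and add one extra slot in that interval, so that the depth stays at most $p$. Each replacement stays in its task's window, if it has a task, and within distance $1$ of the original anchor.
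\end{lem}
\begin{proof}
If $\ell=3/2$, take a time $z$ within $1$ of $u$ that is interior to no long slot of the first track. Shrink the long slots of that track within distance $1/2$ of $z$ away from $z$, and add $[z-\frac12,z+\frac12]$.

Now let $\ell=4/3$. Suppose that some long slot $[e,e+\frac43]$ meeting $[u-12,u+12]$ is not assigned to a pin. Shrink away from it any other long slot of its track within distance $1/3$. Replace it by
\[
[e-\tfrac13,e+\tfrac23]\quad\text{and}\quad[e+\tfrac23,e+\tfrac53].
\]
Its task, if any, has a window of length at least $2$ containing $[e,e+\frac43]$. That window contains one of the two new slots.

Otherwise, all long slots meeting $[u-12,u+12]$ belong to pins. Let $E'$ witness that $u$ is a site, with $[u,u+\frac43]$ as its only unassigned long slot. Apply Lemma~\ref{lem:join} to pass from $A$ to $E'$ at $u-6$ and back to $A$ at $u+6$. Every task keeps a slot, and shrinking $[u,u+\frac43]$ gives the extra one.
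\end{proof}

Replacements inherit their anchors, and the extra slot is anchored at its midpoint.

\subsection{Lower bounds}\label{sec:lower}

For completeness we recall the construction of~\cite{LGL} for $p=1$ and $\gamma<4/3$. Take tight windows $[(2i-1)\gamma,2i\gamma]$ for $0\le i\le k+1$ and wide windows $[2i\gamma,(2i+3)\gamma]$ for $0\le i<k$. Since $3\gamma<4$, at most one task fits between consecutive tight tasks. Each wide task must use one of two adjacent gaps. A further task with window $[0,\gamma]$ forces all wide tasks into their right gaps, whereas one with window $[2k\gamma,(2k+1)\gamma]$ forces them all into their left gaps. Alternating between the two gives the linear bound. The case $p\ge2$ is covered in Section~\ref{sec:equal}.

The next construction works all the way up to $3/2$.

\begin{thm}[Closing Bound]\label{thm:lower}
For every fixed $p$ and $1\le\gamma<3/2$, every allocator needs $\Omega(\log\log n)$.
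\end{thm}
\begin{proof}
Call each interval $[i\gamma,(i+1)\gamma]$ with $i\in\mathbb Z$ a position. To close a position is to insert $p$ tasks with that window. Since $\gamma<2$, every processor receives one of them. The midpoint of each of their slots is within $\gamma-\frac12<1$ of every point of the position. Therefore no other task can have the midpoint of its slot in a closed position.

Fix an integer $r\ge2$. For an interval $B$ consisting of $r^h$ positions, define $\mathrm{Close}(B)$ as follows. If $h=0$, close the position. Otherwise:
\begin{enumerate}
\item Insert $r^{h-1}$ tasks with window $B$, called its probes.
\item Cut $B$ into $r$ equal parts and put them in a uniformly random order.
\item Run Close on the first $r-1$ parts, one after another.
\item Delete the probes of $B$, and run Close on the last part.
\end{enumerate}
The instance is always $\gamma$-underallocated. Indeed, the probes of $B$ can be given the positions of its last part, and no other task needs these positions while those probes are present.

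Consider a probe of $B$ just before a call in Step~3, when $i$ parts remain. The midpoint of its slot lies in one of these parts. The next part is uniform among them, independently of the allocator's state. So with probability at least $1/i$ the probe must move during that call. Its expected number of reallocations is at least $\sum_{i=2}^r1/i\ge\ln r-1$.

Run Close on $r^r$ positions, and then delete all tasks. Each of the $r$ levels of the recursion uses $r^{r-1}$ probes in total. So there are $(2p+2)r^r$ operations and at least $r^r(\ln r-1)$ expected reallocations. The largest $r$ with $(p+1)r^r\le n$ satisfies $\ln r=\Omega(\log\log n)$. We may repeat the process indefinitely, and averaging gives a fixed sequence for each allocator.
\end{proof}

\subsection{Reduction to matching}\label{sec:slots}

We now describe a deterministic algorithm, Slots, which decides where the slots lie. It schedules some pins itself and leaves the other tasks to be matched to slots. The main ideas are these.
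\begin{enumerate}
\item Where pins leave no room, they are scheduled in pieces of constant length.
\item Elsewhere, we measure distance by the number of places where a slot can be gained, and compute layouts only over a bounded distance.
\item Neighbouring layouts need not agree. We gain slots in them at different rates, so that their counting functions cross. A minimum or maximum then passes from one to the other.
\item Regularly placed switches stop changes of processor from spreading.
\end{enumerate}

Cut time into half-open \textbf{cells} of length $H=100p^2$. The \textbf{middle} of a cell is its central fifth. If $\ell=4/3$, call a cell \textbf{rich} iff it contains a site. If $\ell=3/2$, call every cell rich. A cell is \textbf{live} iff it or a neighbour is rich, and \textbf{dead} otherwise. Let $\sigma(X)$ be the number of rich cells with midpoint in $X$.

A pin is \textbf{parked} iff the midpoint of its window is in a dead cell. Let $d(X)$ be the number of tasks that are not parked and have their range inside $X$.

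A \textbf{block} is a union of consecutive cells of which between $L$ and $2L$ are rich, where $L$ is a constant fixed below. All but finitely many cells are rich, so time can be partitioned into blocks.

\begin{algo}[Slots]\label{alg:slots}
Maintain a partition of time into consecutive blocks $B_i$, $i\in\mathbb Z$, initially of $L$ cells each. Let $t_i$ be the left end of $B_i$. Initially and after each operation, do the following.
\begin{enumerate}
\item If any cell has become or ceased to be rich, merge two consecutive blocks containing all such cells, and cut their union into blocks again.
\item Run Park (Subroutine~\ref{sub:park}) on each dead cell. Let $Y$ be the resulting slots.
\item Using Subroutine~\ref{sub:frame}, set
\[
f_i=\mathrm{Frame}(B_{i-1}\cup B_i,\,2),\qquad h_i=\mathrm{Frame}(B_{i-1}\cup B_i\cup B_{i+1},\,4).
\]
\item Cut $B_i$ at cell boundaries $x_i<y_i<z_i$ into four parts with at least $L/4$ rich cells each. Choose the additive constants so that $f_i(x_i)=h_i(x_i)$ and $h_i(z_i)=f_{i+1}(z_i)$. Define the multiset $P$ of slots by the counting function
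\[
P=\min(f_i,h_i)\text{ on }[t_i,y_i),\qquad P=\max(h_i,f_{i+1})\text{ on }[y_i,t_{i+1}).
\]
\item Mark the middle of every dead cell. For each $i$, also mark the middle of one of the first two rich cells of $B_i$, choosing one that is a switch for $f_i$. For each gap between consecutive marked intervals, give processors to the slots of $P+Y$ overlapping that gap. Then extend the choice across the marked intervals.
\end{enumerate}
Every choice, here and in the subroutines, is made by a fixed rule from the objects it concerns.
\end{algo}

\begin{thm}[Slots' properties]\label{thm:slots}
There are constants $L$, $C>0$ and $c\in(0,1)$, depending only on $p$, such that the following hold if the instance is always $\ell$-underallocated. The parked pins have their slots in $Y$, and no two slots of $P+Y$ overlap on a processor. Moreover, for every closed bounded interval $X$:
\begin{enumerate}
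\item[(P1)] $d(X)\le P[X]$.
\item[(P2)] $d(X)\le(1-c)P[X]+C$.
\item[(P3)] If $\ell=3/2$ or there are no pins, then no task is parked and $d(X)\le P[X]-c|X|+C$.
\end{enumerate}
Each operation adds, removes or changes the processor of $O(1)$ slots of $P$, and parks, unparks or moves $O(1)$ pins.
\end{thm}

\begin{proof}
We divide the proof according to the parts of the algorithm.

\medskip\noindent\textbf{Frames.}
Let $F=\mathrm{Frame}(R,q)$, and let $R^\circ$ be $R$ without its first and last cells. Let $A$ be the layout that Lemma~\ref{lem:densest} gives for the tasks with windows inside $R$. Lemma~\ref{lem:frame} below proves the following, with an integer $K_0$ depending only on $p$.
\begin{enumerate}
\item[(F1)] $F+Y$ has depth at most $p$.
\item[(F2)] $F$ hosts the tasks that are not parked and have windows inside $R^\circ$.
\item[(F3)] For every interval $X\subseteq R^\circ$, the count $(F+Y)[X]$ is within $K_0$ of $A[X]+\sigma(X)/q$.
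\item[(F4)] Each slot of $F$ lies within distance $1$ of a live cell, and each slot of $Y$ within distance $1$ of a dead cell. The middle of each dead cell is a switch for $Y$. Of any two successive rich cells in $R^\circ$, at least one has a middle that is a switch for $F$.
\item[(F5)] $F$ depends only on $R$, $q$ and the tasks with windows inside the $12$-neighbourhood of $R$. The slots of the pins parked in a cell depend only on the pins with windows inside its $3$-neighbourhood.
\end{enumerate}
Put $K=2K_0+p$ and $L=64(K+2p)$.

The layout used for $h_i$ is also a layout of the tasks used for $f_i$, and of those used for $f_{i+1}$. So for $f\in\{f_i,f_{i+1}\}$ and $X$ inside the corresponding $R^\circ$, Lemma~\ref{lem:densest} and (F3) give
\begin{equation}\label{eq:drift}
f[X]-h_i[X]\ge\sigma(X)/4-K.
\end{equation}
Let $E$ be any layout of the whole instance. In the same way, each frame $F$ satisfies
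\begin{equation}\label{eq:surplus}
(F+Y)[X]\ge E[X]+\sigma(X)/4-K\qquad\text{for }X\subseteq R^\circ.
\end{equation}
Step~4 uses each frame only at least two cells away from the ends of its $R^\circ$. So these inequalities apply wherever the frame is used, and by (F2) so does $F[X]\ge d(X)$.

\medskip\noindent\textbf{Narrow intervals.}
Call a closed interval narrow iff $\sigma(X)\le L/8$. By~\eqref{eq:drift} and $L/32\ge K$, we have $f_i\le h_i$ at times in $[t_i,y_i]$ that are at least $L/8$ rich cells before $x_i$, and $f_i\ge h_i$ at those that are at least $L/8$ rich cells after it. The same holds for $f_{i+1}$ and $z_i$ on $[y_i,t_{i+1}]$.

Hence $P=f_i$ on a neighbourhood of any narrow interval containing $t_i$, and $P=h_i$ on a neighbourhood of any narrow interval containing $y_i$. Around every other narrow interval, $P$ is the minimum or maximum of two frames.

By Lemma~\ref{lem:minmax}, $P$ therefore inherits the frames' bounds on every interval contained in a narrow one. In particular, $P$ is nondecreasing, $P+Y$ has depth at most $p$, and $P$ satisfies (P1) and~\eqref{eq:surplus} on these intervals. Also, every slot of $P$ is a slot of some frame.

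\medskip\noindent\textbf{General intervals.}
Cut a closed interval $X$ at cell boundaries into pieces that each contain exactly $L/8$ midpoints of rich cells, except that the last may contain fewer. Summing~\eqref{eq:surplus} for $P$ and using $L\ge64K$ gives
\[
(P+Y)[X]\ge E[X]+\sigma(X)/8-K.
\]
Let $\pi$ be the number of parked pins with range inside $X$. Then $E[X]\ge d(X)+\pi$. A pin's range is shorter than $1$, so $Y[X]\le\pi+2p$. Thus
\begin{equation}\label{eq:hall}
P[X]\ge d(X)+\sigma(X)/8-K-2p.
\end{equation}
This proves (P1) for intervals that are not narrow. It also proves (P3), since in that case all cells are rich and $\sigma(X)\ge|X|/H-1$.

By (F4), each slot of $P$ is within $2H$ of the midpoint of a rich cell. Hence $P[X]=O(\sigma(X)+1)$, and~\eqref{eq:hall} gives (P2).

\medskip\noindent\textbf{Processors.}
Only slots of $Y$ overlap the middle of a dead cell. Only slots of $P$ overlap the marked middle of a rich cell of $B_i$, and $P=f_i$ on that cell. So by (F4) all marked intervals are switches for $P+Y$, and Step~5 succeeds. The cells inside a gap are live and lie in at most two blocks. Each gap therefore has length $O(1)$ and overlaps $O(1)$ slots.

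\medskip\noindent\textbf{Locality.}
An operation can change whether $u$ is a site only if it concerns a pin with window inside $[u-12,u+12]$. So richness changes in at most two cells, and they are adjacent. The two blocks merged in Step~1 have between $2L-2$ and $4L+2$ rich cells. They can be cut into $O(1)$ blocks, since every integer at least $L$ is a sum of integers in $[L,2L]$.

By (F5), only $O(1)$ frames change. The slots of $P$ starting in $B_i$ are determined by $f_i,h_i,f_{i+1}$ and the cuts of $B_i$. There are $O(1)$ of these slots, however long $B_i$ is. Likewise only $O(1)$ parked pins and $O(1)$ marked intervals change. Step~5 therefore gives a different result on only $O(1)$ gaps and marked intervals.
\end{proof}

It remains to supply the two subroutines.

\begin{subr}[Park]\label{sub:park}
Given a dead cell $Q$, choose a layout $E_Q$, with no unassigned long slots, of the pins with windows inside the $3$-neighbourhood of $Q$. Keep the long slots anchored in $Q$. Shrink those that come within distance $1$ of an end of $Q$ as far as possible towards the middle of $Q$. Make the middle a switch by Lemma~\ref{lem:switch}, and shrink the rest to their central units.
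\end{subr}

\begin{subr}[Frame]\label{sub:frame}
Given a union $R$ of consecutive cells and $q\in\{2,4\}$, let $A$ be the layout from Lemma~\ref{lem:densest} for all tasks with windows inside $R$.
\begin{enumerate}
\item In every $q$-th rich cell of $R^\circ$, apply Lemma~\ref{lem:gain} at a site, or at the cell's midpoint if $\ell=3/2$.
\item In each remaining rich cell of $R^\circ$, make the middle a switch by Lemma~\ref{lem:switch}.
\item At each boundary between a live cell of $R^\circ$ and a dead cell, shrink the long slots that come within distance $1$ of the boundary as far as possible towards the live side.
\item Shrink all other long slots to their central units. Return the slots anchored in live cells of $R^\circ$.
\end{enumerate}
\end{subr}

\begin{lem}[Park's and Frame's properties]\label{lem:frame}
Properties (F1)--(F5) hold.
\end{lem}
\begin{proof}
The layout $A$ assigns every pin within distance $20$ of $R^\circ$, so Lemma~\ref{lem:gain} applies in Step~1. Each time $u$ used there is at least $H$ from the others and from all dead cells, and at least $40$ from the middles used in Step~2. So the modifications do not interfere. Every slot lies within distance $1$ of its anchor. Properties (F4) and (F5) now follow from the construction.

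Suppose that a long slot of $A$ comes within distance $1$ of both $R^\circ$ and a dead cell. Then it belongs to a pin. Otherwise $A$ would witness that its start is a site, making the dead cell or one of its neighbours rich. In particular, the long slots of $A$ anchored in dead cells of $R^\circ$ are exactly those of the pins parked there. This gives (F2).

For (F1), only the boundaries $t$ of dead cells need checking. A pin whose long slot meets $[t-1,t+1]$ has its window inside $[t-3,t+3]$. So Lemma~\ref{lem:join} applies to $E_Q$ and $E_{Q'}$ if $t$ separates dead cells $Q$ and $Q'$. By the previous paragraph, it applies to $E_Q$ and $A$ if $t$ separates $Q$ from a live cell of $R^\circ$. At any other boundary, all nearby slots come from a single $E_Q$.

For (F3), consider the slots of $F+Y$ anchored in $R^\circ$, other than the extra slots from Step~1. They correspond bijectively, with the same anchors, to the long slots of $A$ anchored in $R^\circ$. The number of extra slots anchored in $X$ is $\sigma(X)/q+O(1)$. Finally, since depths are at most $p$, counting starts in place of anchors changes each count by $O(p)$.
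\end{proof}

From now on we regard each slot of $P$, with its processor, as a \textbf{point} located at its start time. Points are ordered by time and then by processor. It remains to match the tasks that are not parked to distinct points in their ranges. A half-open unit interval contains at most $p$ points, so
\begin{equation}\label{eq:count}
d(X)\le P[X]\le p(|X|+1).
\end{equation}

\subsection{Deterministic allocator for $\gamma\ge4/3$}\label{sec:log}

\begin{algo}[Augment]
Run Slots with $\ell=4/3$. After each operation, keep every matched pair whose point still exists and whose task is still present and not parked. Match each remaining task that is not parked along a shortest augmenting path.
\end{algo}

\begin{thm}[Augment's properties]\label{thm:augment}
If the instance is always $4/3$-underallocated, Augment makes $O(\log n)$ reallocations on each operation. If all windows have the same length, it makes $O(1)$.
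\end{thm}
\begin{proof}
By Theorem~\ref{thm:slots}, each operation leaves $O(1)$ tasks unmatched. Let $X_0$ be the range of one of them. Let $X_{i+1}$ be the union of $X_i$ with the ranges of the tasks matched to points in $X_i$. Each $X_i$ is a closed interval, and an unmatched point in it gives an augmenting path that moves at most $i$ matched tasks.

If $X_i$ has no unmatched point, then $d(X_{i+1})\ge P[X_i]+1$. By (P1) and (P2),
\[
P[X_{i+1}]\ge\max\left(P[X_i]+1,\ \frac{P[X_i]-C}{1-c}\right)\ge(1+\delta)P[X_i]
\]
for a constant $\delta>0$. So if $X_k$ has no unmatched point, then $(1+\delta)^kP[X_0]\le P[X_k]\le n$. Since $P[X_0]\ge1$, this gives $k=O(\log n)$.

Now let all windows have length $\Delta$. Then $P[X_k]=O((k+1)\Delta)$ by~\eqref{eq:count}. Also $P[X_0]=\Omega(\Delta)$. For bounded $\Delta$ this follows from (P1), and for large $\Delta$ it follows from (P3) because there are no pins. Hence $(1+\delta)^k=O(k+1)$, and $k=O(1)$.
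\end{proof}

\subsection{Randomized allocator for $\gamma\ge3/2$}\label{sec:const}

The earliest-deadline rule gives each task the first free point in its range, and a small change in its input can displace a long chain of tasks. We modify it in two ways. A task with a long range chooses randomly among many early free points, so it is unlikely to depend on any particular one. In addition, a few randomly chosen points are discarded. A point that is free in only one of two runs is then discarded at a rate comparable to the rate at which it displaces tasks.

Run Slots with $\ell=3/2$, so that (P3) holds. Put $C_1=C+2p$. Choose a power of two $\eta$, an integer $k$ and a power of two $s_0$, in this order, with
\[
\eta\le\frac{c^2}{96p},\qquad k\ge\frac{48p^2}{\eta c},\qquad
\eta s_0>\max\left(k,\ \frac{2C_1}c,\ \frac{64p}{\eta c}\right).
\]

A task is \textbf{short} iff its range is shorter than $s_0$. Any other task has a \textbf{scale}, the power of two $s$ for which its range has length in $[s,2s)$. Put $m=\eta s$, and round the range inwards to multiples of $m$. The rounded range has length at least $s/2$.

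Tasks with the same scale and rounded range form a \textbf{class}. We keep each class divided into \textbf{teams} of $k$ members, with at most one smaller team. A new task joins the smaller team or starts one. A vacancy in a full team is filled from the smaller team if there is one. Thus an operation changes at most two teams. An \textbf{agent} is a short task or a team, and the range of a team is its rounded range.

\begin{algo}[Sweep]
A \textbf{run} starts with all points of $P$ free. It processes the agents in order of the right ends of their ranges, breaking ties by a fixed order.
\begin{itemize}
\item A short task takes the first free point in its range.
\item A team with range $[a,b]$ and scale $s$ chooses a uniformly random integer $z\in[a,b-m)$ and discards the free points in $[z,z+1)$. Its \textbf{candidates} are then the first $m$ free points in $[a,b-m)$. Its members take candidates according to a uniformly random injection.
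\end{itemize}
After an operation, produce the new run from the old one as follows. Call an agent \textbf{common} iff it occurs in both runs, with the same members if it is a team. A common team reuses its $z$. If its old and new candidate sets are $S$ and $S'$, it applies to its old choice the bijection $S\to S'$ that fixes $S\cap S'$ and preserves the order of the other points. New teams use fresh randomness.
\end{algo}

\begin{thm}[Sweep's properties]\label{thm:sweep}
If the instance is always $3/2$-underallocated, Sweep maintains a solution for every outcome of its random choices. It makes $O(1)$ expected reallocations on each operation.
\end{thm}

\begin{proof}
We use the following fact, proved in Lemma~\ref{lem:free} below. Suppose that a run has not yet failed, and that every agent it has started has its right end at or before $b$. Then for all $x\le b$,
\begin{equation}\label{eq:free}
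(x,b]\text{ contains at least }\tfrac c2(b-x)-C_1\text{ free points.}
\end{equation}

\medskip\noindent\textbf{Validity.}
After a team discards, its range $[a,b]$ has at least $cs/4-C_1$ free points. At most $2pm$ of them lie in $[b-m,b]$. Since $C_1<m$ and $4pm\le cs/4$, the team has its $m\ge k$ candidates.

Suppose that a short task with range $[a,b]$ finds no free point. Let $x<a$ be the time of the last free point before its range. By~\eqref{eq:free}, $b-x\le2C_1/c<\eta s_0$, so no team has taken or discarded a point in $(x,b]$. All points there were therefore taken by short tasks. Their ranges lie inside $(x,b]$, since a point at $x$ is still free. Together with the current task, they violate (P1).

\medskip\noindent\textbf{Distribution.}
The points and agents do not depend on the random choices. We claim that each run has the distribution of a run made with fresh randomness. Assume this for the old run, and reveal the two runs together in the order of the agents.

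Before a common team is reached, the new run depends only on the earlier part of the old run and on fresh randomness. Given all this, the team's $z$ is uniform, and given $z$ its old injection is uniform. The bijection $S\to S'$ is determined by then, so its new injection is uniform too. The claim follows by induction.

\medskip\noindent\textbf{Members of teams.}
As the runs are revealed, let $D$ be the set of points that are free in exactly one of them. Initially $D$ has size $O(1)$ by Theorem~\ref{thm:slots}. There are $O(1)$ agents that are not common, and each enlarges $D$ by at most $k+p$.

The choice of points by a common agent cannot enlarge $D$. To see this, treat a short task as having one candidate. The sets $S$ and $S'$ are initial segments of the two free sets, starting from the same time. If, say, $S$ ends no later than $S'$, then $S\setminus S'\subseteq D$. So a task that takes different points in the two runs removes one point from $D$ and adds at most one.

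Consider a common team, and let $w$ be the number of points of $D$ in $[a,b-m)$ just before its turn. Discarding removes at least $w/(2s)$ points from $D$ in expectation, and adds none. Afterwards $S\setminus S'$ has at most $w$ points. So the expected number of members that move is at most
\[
\frac{kw}m=\frac{2k}\eta\cdot\frac w{2s}.
\]
The total decrease in the size of $D$ is at most its initial size plus its total increase, which is $O(1)$. Summing over the common teams shows that $O(1)$ of their members move in expectation. The other teams have $O(1)$ members altogether.

\medskip\noindent\textbf{Short tasks.}
Call a point a \textbf{source} iff it exists in only one run, or is taken or discarded by an agent that is not common, or is the old or new point of a member that moves. The expected number of sources is $O(1)$.

Suppose that a common short task $j_0$ moves. Number the runs so that it takes $x_0$ in run~1 and a later point $y$ in run~2. At its turn, $x_0$ is free in run~1 but not in run~2. A common team cannot have discarded $x_0$, since it would have done so in both runs. So if $x_0$ is not a source, an earlier common short task $j_1$ took it in run~2. That task passed up $x_0$ in run~1, so there it took an earlier point $x_1$.

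Repeating this argument, we reach a source $x_r$. In run~2, each $j_i$ found no free point from $x_i$ up to the point it took. Hence no point from $x_r$ to $y$ is free in run~2 after the turn of $j_0$.

Let $b$ be the right end of the range of $j_0$. All free points in $(x_r,b]$ lie in that range, so there are at most $p(s_0+1)$ of them. By~\eqref{eq:free}, $b-x_r=O(1)$. Thus every short task that moves has its whole range within distance $O(1)$ of a source. By~\eqref{eq:count}, there are $O(1)$ such tasks for each source.
\end{proof}

\begin{lem}[Free Points]\label{lem:free}
Statement~\eqref{eq:free} holds, including immediately after a team discards.
\end{lem}
\begin{proof}
Let $\varphi(x)$ be the number of free points in $(x,b]$ minus $\frac c2(b-x)$. By (P3), $\varphi(x)\to\infty$ as $x\to-\infty$. The function is right-continuous and increases between free points. So it attains its minimum at a time $x$ that carries a free point. It suffices to prove $\varphi(x)\ge-C_1$ for this $x$. Put $\lambda=b-x$. By minimality, $(a,x]$ contains at least $\frac c2(x-a)$ free points for every $a\le x$.

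We first count the points taken in $(x,b]$. A short task that took one has its range inside $(x,b]$. Suppose that a team of scale $s$, with range starting at $a$, took one. If $a\le x$, all points now free in $(a,x]$ were among its candidates. So in every case $a\ge x-2m/c$. Hence
\[
s/2\le b-a\le\lambda+2\eta s/c\le\lambda+s/4,
\]
which gives $s\le4\lambda$. Rounding moved each endpoint by less than $m$. So all tasks that took points in $(x,b]$ have their original ranges inside $[x-\mu,b+\mu]$, where $\mu=12\eta\lambda/c$. Let $T$ be the total number of points in $(x,b]$. By (P3) and~\eqref{eq:count}, the number of these tasks is at most
\[
T+2p(\mu+1)-c\lambda+C\le T-\tfrac34c\lambda+C_1.
\]

We next count the discarded points. A team that discarded a point in $(x,b]$ has its right end in $(x,b]$ and has $1\le m<\lambda$. The members of all such teams have their ranges inside one interval of length $\lambda+4\lambda/\eta$. By~\eqref{eq:count}, at most $6p\lambda/(\eta k)$ of these teams are full.

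Each class has at most one other team. At scale $s$ there are at most $2\lambda/m$ choices for the right end of such a class, and then at most $2/\eta$ for its left end. Summing over the scales gives at most $8\lambda/(\eta^2s_0)$ teams that are not full. Each team discards at most $p$ points, so the number discarded in $(x,b]$ is at most
\[
\left(\frac{6p^2}{\eta k}+\frac{8p}{\eta^2s_0}\right)\lambda\le\tfrac14c\lambda.
\]
At least $\frac c2\lambda-C_1$ points therefore remain free.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:augment} and~\ref{thm:sweep} prove Parts~2 and~3 of Theorem~\ref{thm:main}.

\begin{rem}
Sweep uses $\ell=3/2$ only to obtain (P3). If every window has length at least $2$, it therefore gives $O(1)$ expected reallocations already at $\gamma=4/3$.
\end{rem}

\section{Fixed window length on multiple processors}\label{sec:equal}

Theorem~\ref{thm:augment} gives the upper bound in Theorem~\ref{thm:equal}. For the lower bound we build two rigid chains of tasks and alternate between two ways of connecting them, as in~\cite{LGL}. Placing the tasks of $p-1$ processors at the same times keeps the chains rigid for every $\gamma<4/3$.

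\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:equal}]
Since $\gamma/2<2-\gamma$, there is an even positive integer $r$ for which $G=(r+1)\gamma/2$ satisfies $G/r<2-\gamma$. A station at $x$ is a group of tasks with window $[x,x+\gamma]$. A light station has one task, and a heavy station has $p-1$.

For $0\le i\le2k$, put stations at $-i\gamma/2$ and at $G+i\gamma/2$, light for even $i$ and heavy for odd $i$. Connect these two chains in one of two ways.
\begin{itemize}
\item Divide $[0,G]$ into $r$ equal steps and continue the alternation across it.
\item Divide $[0,G]$ into $r+1$ equal steps, make the first new station light, and alternate from there.
\end{itemize}
In both cases the distance between consecutive stations lies in $[\gamma/2,2-\gamma)$. Windows of different stations overlap only if the stations are consecutive, and two consecutive stations have at most $p$ tasks. So the instance is $\gamma$-underallocated.

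The windows of two consecutive stations span less than $2$, so their tasks use distinct processors. Two light stations separated by a heavy one must therefore use the same processor. With the first connection, the light tasks of both chains share one processor. With the second, those of the left chain use one processor and those of the right chain use another.

Deleting one connection and inserting the other takes $O(1)$ operations and moves at least $k+1$ tasks. Taking $k=\Theta(n)$ and repeating proves the claim.
\end{proof}

\section{Variable task lengths}\label{sec:lengths}

To accept a long task cheaply, an allocator must have left a nearly empty stretch in its window. A schedule of positive density cannot do this in every window at every scale.

\begin{proof}[Proof of Theorem~\ref{thm:lengths}]
We may round $\gamma$ up to an integer. Put $r=2\gamma$, choose $h$ with $(1+\frac1{2r})^h>r$, and let $N$ be a multiple of $r^h$. Insert $N$ unit tasks with window $[0,rN]$. Cut this window recursively into $r$ equal parts, so that a part of level $i$ has length $rN/r^i$.

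In each round, choose a part $B$ uniformly among those of levels $1$ to $h$. Insert a task of length $|B|/\gamma$ with window $B$, and then delete it. The instance stays $\gamma$-underallocated, because the endpoints of $B$ are multiples of $\gamma$ and its complement has length at least $(r-1)N\ge\gamma N$.

Consider the solution before a round, and let the density of a part be the fraction of it that is occupied. Some part of level $1$ has density at least $1/r$. If a part has a child with less than half its density, it has another child with at least $1+\frac1{2r}$ times its density. We cannot pass to such a denser child $h$ times in succession. So some part of level at most $h$ has all its children of density at least $1/(2r)$.

That part is chosen with probability $\Omega(1)$. The inserted task then has length $2|B|/r$, so it covers a whole child. It displaces at least $|B|/(2r^2)=\Omega(N)$ unit tasks. Taking $N=\Theta(n)$ and averaging over the random sequences completes the proof.
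\end{proof}

\section{Open questions}

Firstly, what is the true cost for $4/3\le\gamma<3/2$? By Theorem~\ref{thm:slots}, a better upper bound would follow from a better way to match intervals to a changing set of points under (P1) and (P2). We guess that the amortized cost is closer to $\log\log n$ than to $\log n$.

Secondly, can a deterministic allocator achieve a constant worst-case cost for real windows at $\gamma=3/2$? Slots is deterministic, so only the matching step is in question.

Thirdly, the two thresholds do not depend on $p$, but our constants do. Can this dependence be removed, and can the allocators be implemented in polylogarithmic time per operation?

\begin{thebibliography}{10}

\bibitem{BFFFG}
M.~A. Bender, M.~Farach-Colton, S.~P. Fekete, J.~T. Fineman and S.~Gilbert.
Reallocation problems in scheduling.
In \emph{Proc. SPAA}, pages 271--279, 2013. arXiv:1305.6555.

\bibitem{BZ}
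B.~Bosek and A.~Zych-Pawlewicz.
Recoloring unit interval graphs with logarithmic recourse budget.
arXiv:2202.08006, 2022.

\bibitem{CHK}
K.~Censor-Hillel, E.~Haramaty and Z.~Karnin.
Optimal dynamic distributed MIS.
In \emph{Proc. PODC}, 2016.

\bibitem{DH}
C.~D\"urr and M.~Hurand.
Finding total unimodularity in optimization problems solved by linear programs.
\emph{Algorithmica}, 59, 2011.

\bibitem{FKLMSY}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12, 1991.

\bibitem{GJST}
M.~R. Garey, D.~S. Johnson, B.~B. Simons and R.~E. Tarjan.
Scheduling unit-time tasks with arbitrary release times and deadlines.
\emph{SIAM Journal on Computing}, 10, 1981.

\bibitem{Glo}
F.~Glover.
Maximum matching in a convex bipartite graph.
\emph{Naval Research Logistics Quarterly}, 14, 1967.

\bibitem{GKS}
A.~Gupta, A.~Kumar and C.~Stein.
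Maintaining assignments online: matching, scheduling, and flows.
In \emph{Proc. SODA}, 2014.

\bibitem{KLS}
R.~Krishnaswamy, S.~Li and V.~Suriyanarayana.
Online unrelated-machine load balancing and generalized flow with recourse.
arXiv:2211.16216, 2022.

\bibitem{LGL}
W.~Q. Lim, S.~Gilbert and W.~Z. Lim.
Dynamic reallocation problems in scheduling.
arXiv:1507.01981, 2015.

\end{thebibliography}

\end{document}
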